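# On larger shrinkage constants for concave loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of a spherically symmetric location vector in dimension $p\ge3$ under a non-affine, non-decreasing concave function of squared error. For scale mixtures of normals and losses with completely monotone derivative, we strictly enlarge the range of minimax Baranchik estimators found by Kubokawa, Marchand and Strawderman (2015). For James-Stein estimators the new range holds for every log-convex density generator, with no complete monotonicity of the loss. Both results assume that the risk of the usual estimator and two further expectations are finite. We also find the exact James-Stein range in two settings: normal mixtures under a sufficiently narrow reflected normal loss, and log-convex generators under all concave losses at once.

*AMS 2000 subject classifications:* Primary 62C20; secondary 62H12.

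*Keywords and phrases:* Baranchik estimator, concave loss, log-convexity, minimaxity, scale mixtures.

## 1. Introduction

The subject of this paper is how far one may shrink an observation toward the origin, and still improve on it, when the loss is concave in squared error. The known bounds replace the loss by its tangent line. We recover part of what that step discards, and obtain a larger constant that depends on both the distribution and the loss.

Let $X\in\mathbb R^p$, $p\ge3$, have density $f(\|x-\theta\|^2)$, and let the loss be $l(\|d-\theta\|^2)$. We compare $X$ with the Baranchik (1970) estimators

$$\delta_{a,r}(X)=\Big(1-\frac{a\,r(\|X\|^2)}{\|X\|^2}\Big)X,\qquad a>0,$$

and write $\delta_a$ for the James-Stein estimator, which has $r\equiv1$. For the estimator $\delta$ under discussion, put

$$S=\|X-\theta\|^2,\qquad L=\|\delta(X)-\theta\|^2,\qquad \Delta(\theta)=E_\theta[l(S)-l(L)].$$

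Derivatives of $f$ and $l$ are right derivatives, and $k=-f'/f$.

**Assumption 1:** $f$ is positive and log-convex on $(0,\infty)$.

**Assumption 2:** $l$ is continuous, non-negative, non-decreasing, concave and not affine on $[0,\infty)$, and $E[l(S)]<\infty$.

**Assumption 3:** $E[l'(S)]$ and $E[l'(S)k(S)]$ are finite.

Every scale mixture of normals satisfies Assumption 1. Under that assumption $f$ decreases to zero, and $k$ is positive and non-increasing. Let $E^*$ refer to a variable $T$ with density proportional to $t^{p/2-1}l'(t)f(t)$, and define

$$a_0=\frac{2}{E^*[1/T]},\qquad a_1=\frac{p-2}{E^*[k(T)]},\qquad a_2=\frac{(p-2)E^*[T]}{E^*[Tk(T)]},$$

where $1/\infty=0$.

Brandwein and Strawderman (1980) obtained the bound $(p-2)a_0/p$ for Baranchik estimators, general spherical distributions and $p\ge4$. Kubokawa, Marchand and Strawderman (2015), henceforth KMS, raised it to $a_0$. Their Theorem 2.1 covers normal mixtures with completely monotone $l'$. Their Theorem 3.2 covers log-convex $f$ and $l'$ when $p\ge4$.

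Marchand and Strawderman (2019) and Hobbad, Marchand and Ouassou (2021) extended these results to balanced losses. For the present loss their bounds reduce to $a_0$ and $(p-2)a_0/p$, respectively. Applications to predictive densities appear in Kubokawa, Marchand and Strawderman (2014). In related work, Hwang (1985) studied domination under all monotone losses at once, including for multivariate $t$ errors, and Hwang and Chen (1986) studied coverage probabilities under spherical errors.

Our main contribution is to replace $a_0$ by $a_1$. The following lemma shows that this is always a strict improvement, and explains the role of $a_2$.

**Lemma 1.1.** *Suppose Assumption 1 holds.*

*a. Under Assumptions 2 and 3, $a_1>a_0$. More precisely,*

$$\frac{p-2}{a_0}=\frac{p-2}{a_1}+\frac{\int_{(0,\infty)} t^{p/2-1}f(t)\,d(-l')(t)}{\int_0^\infty t^{p/2-1}l'(t)f(t)\,dt}. \tag{1.1}$$

*b. Let $l(t)=1-e^{-t/w}$ with $w>0$. If $\delta_a$ has $\Delta(\theta)\ge0$ for all $\theta$, then $a\le a_2$.*

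**Proof.** We have $l'(t)f(t)=\int_{(t,\infty)}\{l'kf\,du+f\,d(-l')\}$. Multiplying by $(p/2-1)t^{p/2-2}$ and integrating gives (1.1), by Tonelli's theorem. The last term of (1.1) is positive because $l$ is not affine.

Part b is an expansion for large $\|\theta\|$, in the manner of Stein (1956). Put $Z=X-\theta$, $H(z)=e^{-\|z\|^2/w}$, $g(x)=-ax/\|x\|^2$ and $\theta=\tau e$ with $\|e\|=1$. Then $\Delta(\theta)=E[H(Z+g(X))-H(Z)]$.

On $\{\|Z\|>\tau/2\}$ both terms are exponentially small in $\tau$ unless $\|X\|<4a/\tau$, an event of probability $O(\tau^{-p})$. On $\{\|Z\|\le\tau/2\}$,

$$g(X)=g(e)/\tau+Dg(e)Z/\tau^2+O(\|Z\|^2/\tau^3).$$

Expand $H$ to second order. The remainder is uniformly $O(\tau^{-3})$, and the term of order $1/\tau$ has mean zero. By spherical symmetry and an integration by parts,

$$\lim_{\tau\to\infty}\tau^2\Delta(\theta)=-\frac{a(p-2)}pE[Z'\nabla H(Z)]+\frac{a^2}{2p}E[\operatorname{div}\nabla H(Z)]=\frac{2a}{p}E\big[Sl'(S)\{p-2-ak(S)\}\big].$$

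This is negative when $a>a_2$. □

**Remark 1.1.** The proof of (1.1) also shows that Assumption 3 holds whenever $a_0$ is defined and positive. Thus it adds nothing to the requirements of KMS. By their Theorem 1.1, $X$ is minimax when the density is unimodal and $l'$ is non-negative and positive on an interval. Under Assumptions 1 and 2, every dominating estimator below is therefore minimax.

Section 2 treats Baranchik estimators in the setting of Theorem 2.1 of KMS, and gives conditions under which $a_2$ is the exact bound. Section 3 removes complete monotonicity from both the density and the loss.

## 2. Scale Mixtures of Normals

In this section $X\mid\alpha\sim N_p(\theta,\alpha^{-1}I_p)$, where the precision $\alpha$ has distribution $G$ on $(0,\infty)$. As in Strawderman (1974) and KMS, we require on $(0,\infty)$ that

$$0<r(t)\le1,\qquad r(t)\text{ is non-decreasing},\qquad r(t)/t\text{ is non-increasing}. \tag{2.1}$$

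Given the two monotonicity conditions, positivity excludes only $r\equiv0$, and $r$ is locally Lipschitz. The next lemma takes the place of the tangent-line inequality.

**Lemma 2.1.** *Let $X\sim N_p(\theta,\alpha^{-1}I_p)$, let $r$ satisfy (2.1), and let $\beta>0$. Put $s=\alpha+\beta$, $\varepsilon=p-2-a\alpha/2$ and $\psi_s(v)=r(v/s)/v$. Let $W\sim\chi^2_p(s\|\theta\|^2)$, and let $U$ be the unique solution in $(0,1)$ of*

$$U=\beta a\,\psi_s\big(W/(1-U)^2\big). \tag{2.2}$$

*Then, for $\delta_{a,r}$,*

$$E[e^{-\beta L/2}-e^{-\beta S/2}]\ge(\alpha/s)^{p/2}\,E\big[e^{\varepsilon U+pU^2/2}-1\big]. \tag{2.3}$$

**Proof.** The right side of (2.2) is positive, continuous and non-increasing in $U$, and tends to $0$ as $U\to1$. So $U$ is well defined.

Let $\rho=\|x\|$, $u=u(\rho)=\beta a\,\psi_s(s\rho^2)$ and $y=(1-u)x$. Completing the square gives

$$\alpha S+\beta L=s\|y-\theta\|^2+\alpha a\,r(\rho^2)u\le s\|y-\theta\|^2+\alpha au .$$

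Since $u$ is continuous, non-increasing and tends to $0$, the locally Lipschitz map $x\mapsto y$ is a bijection from $\{x\neq0:u<1\}$ onto $\mathbb R^p\setminus\{0\}$. Since $r$ is non-decreasing, $\rho u'\ge-2u$. The Jacobian of the map therefore satisfies

$$(1-u)^{p-1}(1-u-\rho u')\le(1-u)^{p-2}(1-u^2)\le e^{-(p-2)u-pu^2/2}.$$

Discarding the region $\{u\ge1\}$ and changing variables, we get

$$E[e^{-\beta L/2}]\ge\Big(\frac{\alpha}{2\pi}\Big)^{p/2}\int e^{-s\|y-\theta\|^2/2}\,e^{\varepsilon u+pu^2/2}\,dy .$$

Here $u$ solves (2.2) with $W=s\|y\|^2$. Since $E[e^{-\beta S/2}]=(\alpha/s)^{p/2}$, (2.3) follows. □

We can now improve Theorem 2.1 of KMS.

**Theorem 2.1.** *Let $X$ have a scale mixture of normal distributions, with $p\ge3$. Suppose that Assumptions 2 and 3 hold, that $l'$ is completely monotone, and that $r$ satisfies (2.1). If $0<a\le a_1$, then $\delta_{a,r}$ has strictly smaller risk than $X$ at every $\theta$.*

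**Proof.** By Bernstein's theorem, $l'(t)=\int_{[0,\infty)}e^{-\beta t/2}\nu(d\beta)$ for a measure $\nu$. Thus $l=l(0)+\int l_\beta\,\nu(d\beta)$, where $l_\beta(t)=(2/\beta)(1-e^{-\beta t/2})$ and $l_0(t)=t$. Since $l$ is not affine, $\nu((0,\infty))>0$.

In the notation of Lemma 2.1, $K=U/(\beta a)$ solves

$$K=\psi_s\big(W/(1-\beta aK)^2\big).$$

This equation also defines $K$ for $\beta=0$. Its right side, read as $0$ when $\beta aK\ge1$, is non-increasing in each of $K$, $W$, $s$ and $\beta$. Hence its solution is non-increasing in each of $W$, $s$ and $\beta$. Also, $W$ is stochastically non-decreasing in $s$. It follows that $\bar K(\alpha,\beta)=E[K]$ is non-increasing in both arguments. Moreover $0<\bar K\le E[1/W]\le1/(p-2)$.

For $\beta>0$, (2.3) gives

$$E[l_\beta(S)-l_\beta(L)\mid\alpha]>2a(\alpha/s)^{p/2}\,\varepsilon\,\bar K(\alpha,\beta). \tag{2.4}$$

For $\beta=0$, Stein's (1981) identity, together with $r'\ge0$ and $r^2\le r$, gives

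$$E[S-L\mid\alpha]\ge a\{2(p-2)/\alpha-a\}\,E[r(\|X\|^2)/\|X\|^2\mid\alpha],$$

which is (2.4) with weak inequality.

The measure $(\alpha/s)^{p/2}G(d\alpha)\nu(d\beta)$ has total mass $E[l'(S)]$. Let $\Pi$ be its normalization. Differentiating the mixture representation of $f$ shows that $E_\Pi[\alpha/2]=E^*[k(T)]$. Hence $\varepsilon$ is $\Pi$-integrable, and $a\le a_1$ means that $E_\Pi[\varepsilon]\ge0$. Integrating (2.4) gives

$$\Delta(\theta)>2a\,E[l'(S)]\;E_\Pi[\varepsilon\bar K(\alpha,\beta)].$$

We finish with a two-variable version of the monotonicity argument of Strawderman (1974). Since $\varepsilon$ changes sign from positive to negative at $\alpha_0=2(p-2)/a$, we have $\varepsilon\bar K(\alpha,\beta)\ge\varepsilon\bar K(\alpha_0,\beta)$. For $\beta'>\beta$, the ratio $(\alpha+\beta)/(\alpha+\beta')$ increases in $\alpha$. So the conditional laws of $\alpha$ given $\beta$ have monotone likelihood ratio, and $E_\Pi[\varepsilon\mid\beta]$ is non-increasing. The covariance inequality now gives

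$$E_\Pi[\varepsilon\bar K(\alpha_0,\beta)]\ge E_\Pi[\varepsilon]\,E_\Pi[\bar K(\alpha_0,\beta)]\ge0.\qquad\square$$

For a sufficiently narrow reflected normal loss, keeping the exponential in (2.3) leads to the exact range.

**Theorem 2.2.** *Let $X$ have a scale mixture of normal distributions, with $p\ge3$, and let $l(t)=1-e^{-t/w}$. If $a\ge(7+2\log p)w$, then $\delta_a$ dominates $X$ if and only if $a\le a_2$. Consequently, if Assumption 3 holds and $a_1\ge(7+2\log p)w$, the set of dominating constants $a>0$ is exactly $(0,a_2]$.*

**Proof.** Necessity is Lemma 1.1b, and the last assertion follows from the first and Theorem 2.1. For sufficiency, put $\beta=2/w$ and $B=\beta a$, so that $B\ge14+4\log p>18$. Fix $\alpha$, and let $\bar u=E[U]$ and $m=E[W]=p+s\|\theta\|^2$.

We first bound $\bar u$. With $r\equiv1$, (2.2) reads $1/U=W/B+2-U$, so $B/(W+2B)\le U\le B/(W+B)$. For $\tau=t/(1+2t)$ we have $E[e^{-tW}]\le e^{-m\tau}$ and $dt/d\tau\le e^{4t}$. Hence

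$$E\Big[\frac1{W+B}\Big]\le\int_0^\infty e^{-Bt-m\tau}\,dt\le\int_0^{1/2}e^{-(m+B-4)\tau}\,d\tau\le\frac1{m+B-4}.$$

Together with Jensen's inequality, this gives $1/\bar u=m/B+2-\eta$ for some $\eta\in[0,1+4/B]$.

Define

$$C=2+\frac pB,\quad D=p-2+\frac B2,\quad \gamma=\frac CD,\quad \Lambda=C+\frac{2D\|\theta\|^2}{aB},\quad v=\frac{2D\varepsilon}{as\Lambda}.$$

Of these, only $v$ depends on $\alpha$. Since $p\ge3$, we have $\gamma\le4/B$. Using $as/2=D-\varepsilon$, we find for $\varepsilon\ne0$ that

$$\frac1{\varepsilon\bar u}=\frac1v+\gamma-\frac\eta\varepsilon. \tag{2.5}$$

We claim that

$$e^{\varepsilon\bar u+p\bar u^2/2}>1+v. \tag{2.6}$$

This is clear if $v=0$ or $v\le-1$.

Suppose $v>0$. Since $\varepsilon\le p-2$, $as\ge B$ and $\Lambda\ge C$, we have $v\le(p-2)(2p-4+B)/(2B+p)\le2(p-2)$. So $y=\log(1+v)\le\log(2p)$. From $v\ge y+y^2/2$ we get

$$1/y-1/v\ge1/(2+y)\ge4/B\ge\gamma .$$

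By (2.5), $\varepsilon\bar u\ge y$, and (2.6) follows.

Suppose $-1<v<0$. We have $p/(2\varepsilon^2)-\eta/|\varepsilon|\ge-\eta^2/(2p)$ and $\gamma+\eta^2/(2p)\le2/9+(11/9)^2/6<1/2$. So (2.5) gives

$$|\varepsilon|\bar u-\frac{p\bar u^2}2<\Big(\frac1{|\varepsilon|\bar u}+\frac p{2\varepsilon^2}\Big)^{-1}\le\Big(\frac1{|v|}-\frac12\Big)^{-1}\le-\log(1+v),$$

which completes the proof of (2.6).

By (2.3), Jensen's inequality and (2.6),

$$\Delta(\theta)>\frac{2D}{a\Lambda}\int(\alpha/s)^{p/2}\,\frac\varepsilon s\,G(d\alpha)=\frac{2D}{ap\Lambda}E\big[Se^{-S/w}\{p-2-ak(S)\}\big].$$

The right side is non-negative when $a\le a_2$. □

**Example 1:** (Multivariate $t$, $L_q$ loss) Let $f(t)\propto(1+t/n)^{-(n+p)/2}$ and $l(t)=t^{q/2}$, where $0<q<\min(2,n)$. Beta integrals give

$$a_1=\frac{2n(p-2)}{n+2-q},\qquad a_0=\frac{2n\max(p+q-4,0)}{n+2-q}.$$

Under Euclidean distance loss ($q=1$) with $p=4$, the range of KMS is doubled. For $p=3$ and $q\le1$ their range is empty, while Theorem 2.1 still applies.

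**Example 2:** (Multivariate $t$, reflected normal loss) For $l(t)=1-e^{-t/w}$, (1.1) becomes $1/a_0=1/a_1+1/\{(p-2)w\}$. Thus $a_0\to0$ as $w\to0$. For the density of Example 1, however,

$$a_1\ge(p-2)/k(0+)=2n(p-2)/(n+p)$$

for every $w$. So $a_1/a_0$ is unbounded, and Theorem 2.2 gives the exact range whenever $(7+2\log p)w\le2n(p-2)/(n+p)$.

## 3. More General Distributions and Losses

A loss satisfying Assumption 2 can be written as

$$l(t)=l(0)+\int_{(0,\infty]}\min(t,c)\,\zeta(dc),\qquad l'(t)=\zeta((t,\infty]), \tag{3.1}$$

where $\zeta((0,\infty))>0$. For finite $c\ne S$,

$$\min(S,c)-\min(L,c)=(S-L)\,1\{S<c\}+|L-c|\,1\{(S-c)(L-c)<0\}. \tag{3.2}$$

The tangent-line method drops the last term. For $\delta_a$, a cubic substitution gives an exact expression for its integral along each line through the origin. Integration along rays from the origin is familiar from the work of Hwang and Casella (1982) on confidence sets. Summing over the roots of the substitution is in the spirit of Boole's classical identity for $\rho\mapsto\rho-a/\rho$.

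Fix a unit vector $\omega$ and put $\mu=\theta'\omega$. For real $\rho$ and finite $c>0$, write

$$S(\rho)=\rho^2-2\mu\rho+\|\theta\|^2,\qquad L(\rho)=S(\rho-a/\rho),$$

$$I=\{\rho:S(\rho)<c\},\qquad \mathcal E=\{\rho\ne0:(S(\rho)-c)(L(\rho)-c)<0\}.$$

**Lemma 3.1.** *For each non-zero $y\in I$ there is a three-valued random variable $\xi_y$, with one value in each of $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, such that*

$$E[\xi_y]=E[1/\xi_y]=1,\qquad S(y/\xi_y)=c+a(1-\xi_y).$$

*These variables satisfy, for every measurable $h\ge0$,*

$$\int_{\mathcal E}|L(\rho)-c|\,\rho^2h(\rho)\,d\rho=a^2\int_IE[h(y/\xi_y)]\,dy. \tag{3.3}$$

**Proof.** Let $\Phi(\rho)=\rho-\rho\{S(\rho)-c\}/a$. Expanding $S(\rho-z)=S(\rho)-2z(\rho-\mu)+z^2$ gives

$$S(\Phi(\rho))-c=\rho^2\{S(\rho)-c\}\{L(\rho)-c\}/a^2. \tag{3.4}$$

Hence $\mathcal E=\Phi^{-1}(I)\setminus\{0\}$. The solutions of $\Phi(\rho)=y$ are the roots of the monic cubic

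$$Q(\rho)=\rho\{S(\rho)-c\}-a(\rho-y).$$

Take $y\in I$ with $y>0$; the case $y<0$ follows on replacing $\omega$ by $-\omega$. Since $Q(0)>0>Q(y)$, the roots satisfy $\rho_1<0<\rho_2<y<\rho_3$. The Lagrange interpolation weights at $y$ for these nodes are

$$\lambda_i=\frac{Q(y)}{(y-\rho_i)Q'(\rho_i)},$$

with signs $-,+,+$. Thus $\pi_i=\rho_i\lambda_i/y$ is positive for each $i$.

Let $\xi_y=y/\rho_i$ with probability $\pi_i$. The identities $\sum_i\lambda_i\rho_i^j=y^j$ for $j=1,0,2$ say, respectively, that $\sum_i\pi_i=1$, $E[\xi_y]=1$ and $E[1/\xi_y]=1$. The equation $Q(\rho_i)=0$ says that $S(\rho_i)-c=a(1-y/\rho_i)$.

Finally, (3.4), $Q(y)=y\{S(y)-c\}$ and $\Phi'=-Q'/a$ give

$$\frac{\rho_i^2\,|L(\rho_i)-c|}{|\Phi'(\rho_i)|}=\frac{a^2|Q(y)|\,|\rho_i|}{|y|\,|\rho_i-y|\,|Q'(\rho_i)|}=a^2\pi_i .$$

The substitution $y=\Phi(\rho)$ on the monotone branches of $\Phi$ now proves (3.3). □

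**Lemma 3.2.** *Let $\xi$ be as in Lemma 3.1, and let $A>0$. Then $E[|\xi|^{3-p}e^{A(\xi-1)}]>1$. If $p\ge4$ or $A\ge p-2$, then also*

$$E\big[1\{\xi>0\}\,\xi^{3-p}e^{A(\xi-1)}\big]>1. \tag{3.5}$$

**Proof.** For $p=3$ the first assertion is Jensen's inequality, so it suffices to prove (3.5). Put $\eta=(A-p+4)/2$ and

$$m(\xi)=\begin{cases}1+(2\eta-1)(\xi-1),&\eta\ge1,\\ \{1+\eta(\xi-1)\}^2/\xi,&0<\eta<1,\\ \{1+2\eta(\xi-1)\}/\xi,&\eta\le0.\end{cases}$$

In each case $E[m(\xi)]=1$, and $m(\xi)\le0$ for $\xi<0$.

For $\xi>0$, the bound $\xi\le e^{\xi-1}$ shows that $\xi^{3-p}e^{A(\xi-1)}$ is at least $e^{(2\eta-1)(\xi-1)}$. If $p\ge4$, as must be the case when $\eta<1$, it is also at least $e^{2\eta(\xi-1)}/\xi$. By $e^x\ge1+x$, the integrand in (3.5) is therefore at least $m(\xi)$. The inequality is strict at the value in $(0,1)$ when $\eta>0$, and at the negative value when $\eta\le0$. □

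The two lemmas give a risk bound that holds for every $a>0$. Let

$$M_\theta(t)=\int_{\|x-\theta\|^2<t}\|x\|^{-2}dx=t^{p/2-1}\int_{\|z\|<1}\|z+\theta/\sqrt t\,\|^{-2}dz .$$

The last integral is bounded and non-decreasing in $t$. Indeed, $\|x\|^{-2}$ is a locally integrable mixture of indicators of centered balls, and the volume common to two balls is non-increasing in the distance between their centers.

**Theorem 3.1.** *Let $p\ge3$, and suppose that Assumptions 1, 2 and 3 hold. For every $a>0$ and every $\theta$, the estimator $\delta_a$ satisfies*

$$\Delta(\theta)>a\int_0^\infty\{p-2-ak(t)\}\,l'(t)f(t)M_\theta(t)\,dt. \tag{3.6}$$

*In particular, if $0<a\le a_1$, then $\delta_a$ has strictly smaller risk than $X$ at every $\theta$.*

**Proof.** Fix $c<\infty$. Since $l'$ is bounded away from zero near $0$, Assumption 3 makes $fM_\theta$ and $kfM_\theta$ integrable on $(0,c)$. By Tonelli's theorem,

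$$E[\|X\|^{-2}1\{S<c\}]=f(c)M_\theta(c)+\int_0^ckfM_\theta\,dt .$$

Now $S-L=\{2a(X-\theta)'X-a^2\}/\|X\|^2$ and $\operatorname{div}(x/\|x\|^2)=(p-2)/\|x\|^2$. The divergence theorem, applied to each ball centered at $\theta$, gives

$$E[(S-L)1\{S<c\}]=a\int_0^c(p-2-ak)fM_\theta\,dt-a^2f(c)M_\theta(c). \tag{3.7}$$

For the last term of (3.2), apply (3.3) with $h(\rho)=|\rho|^{p-3}f(S(\rho))$. Log-convexity gives $f(c+a(1-\xi))\ge f(c)e^{ak(c)(\xi-1)}$. By Lemma 3.2,

$$\int_{\mathcal E}|L-c|\,f(S)\,|\rho|^{p-1}d\rho\ge a^2f(c)\int_I|y|^{p-3}dy .$$

The inequality is strict when $I$ is non-empty, which is so for a set of directions of positive measure. Integrating over a hemisphere of directions shows that the last term of (3.2) has expectation greater than $a^2f(c)M_\theta(c)$. Adding (3.7), we obtain

$$E[\min(L,c)]+a(p-2)\int_0^cfM_\theta\,dt<E[\min(S,c)]+a^2\int_0^ckfM_\theta\,dt .$$

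The weak inequality extends to $c=\infty$ by monotone convergence. Integrate with respect to $\zeta$ in (3.1). The right side remains finite by Assumptions 2 and 3, and (3.6) follows.

The right side of (3.6) is a positive multiple of $E^*[\{p-2-ak(T)\}\,T^{1-p/2}M_\theta(T)]$. Both $p-2-ak(t)$ and $t^{1-p/2}M_\theta(t)$ are non-decreasing. By the covariance inequality, the expectation is non-negative when $a\le a_1$. □

**Remark 3.1.** For James-Stein estimators and non-affine losses, Theorem 3.1 improves Theorem 3.2 of KMS in three ways. The constant is strictly larger, $l'$ need not be log-convex, and $p=3$ is included. For instance, it covers the truncated loss $\min(t,c)$, to which neither theorem of KMS applies.

Our last result gives a constant that does not depend on the loss. It includes the positive-part estimator, for which $r(t)=\min(1,t/a)$. Conditions on $f'/f$ of a similar kind occur in Hwang and Chen (1986).

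**Theorem 3.2.** *Let $p\ge3$.*

*a. Suppose that $f>0$ and that $e^{\kappa t}f(t)$ is non-decreasing for some $\kappa>0$. Suppose that $0<r\le1$, and that $r$ and $d(\rho)=\rho-ar(\rho^2)/\rho$ are non-decreasing on $(0,\infty)$. If $0<a\le(p-2)/\kappa$, then $\delta_{a,r}$ dominates $X$ under every loss satisfying Assumption 2.*

*b. Under Assumption 1, $\delta_a$ dominates $X$ under every such loss if and only if $a\le(p-2)/k(0+)$.*

**Proof.** For part a, by (3.1) and monotone convergence it suffices to treat $\min(t,c)$ with $c<\infty$, with strict improvement at each $\theta\ne0$. We work on the ray $\{\rho\omega:\rho>0\}$, where $L=(d(\rho)-\mu)^2+\|\theta\|^2-\mu^2$.

*Reduction to a James-Stein rule.* Since $r$ and $d$ are both non-decreasing, they are continuous. If $d$ never equals $\mu$, then $\mu<d(\rho)\le\rho$, so $L\le S$ on the ray. Otherwise choose $\rho_0$ with $d(\rho_0)=\mu$, and put $b=ar(\rho_0^2)\in(0,a]$. For every $\rho>0$, $d(\rho)$ then lies between $\mu$ and $\rho-b/\rho$. We may therefore replace $L$ by $L(\rho)=S(\rho-b/\rho)$, and it suffices to show that

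$$J(f)=\int_0^\infty\{\min(S,c)-\min(L,c)\}f(S)\rho^{p-1}d\rho\ge0 .$$

This integral converges absolutely for almost every $\omega$.

*The generator $\varphi(t)=e^{-(p-2)t/b}$.* We have

$$(S-L)\varphi(S)\rho^{p-1}=-b^2\varphi(c)\rho^{p-3}-\frac{b^2}{p-2}\,\frac{d}{d\rho}\big[\{\varphi(S)-\varphi(c)\}\rho^{p-2}\big].$$

The bracket vanishes at the ends of $I_+=I\cap(0,\infty)$. So the first term of (3.2) contributes $-b^2\varphi(c)\int_{I_+}y^{p-3}dy$ to $J(\varphi)$. Now use (3.3), with $b$ in place of $a$ and $h=1\{\rho>0\}\rho^{p-3}\varphi(S)$, and then (3.5) with $A=p-2$. They show that the second term contributes at least $b^2\varphi(c)\int_{I_+}y^{p-3}dy$. Hence $J(\varphi)\ge0$, strictly if $I_+$ is non-empty.

*General $f$.* If $I$ is empty, the integrand of $J(f)$ is non-negative, so assume it is not. The points $\rho_\pm=\mu\pm z$ have the same value of $S$, which increases with $z>0$. Grouping them, and omitting points that are not positive, gives $J(f)=\int_0^\infty F(z)f(S)\,dz$ with $F$ free of $f$. When $S\ge c$ we have $F\ge0$. When $S<c$, put

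$$P=b(2z\rho_+-b)\rho_+^{p-3},\qquad N_1=b(2z\rho_-+b)\rho_-^{p-3},\qquad N_2=(c-S)\rho_-^{p-1},$$

with $N_1=N_2=0$ if $\rho_-\le0$. The point $\rho_-$ contributes $-\min(N_1,N_2)$ to $F$. The point $\rho_+$, if positive, contributes $\max\{P,(S-c)\rho_+^{p-1}\}$. So $F(z)>0$ exactly when $\rho_+>0$ and $P>\min(N_1,N_2)$.

Once this condition holds, it continues to hold as $z$ increases. Indeed, $P$ increases once it is positive, and $N_2$ is non-increasing. Also, while $\rho_->0$, the inequality $P>N_1$ reads

$$2z\rho_+(1-q^{p-2})>b(1+q^{p-3}),$$

where $q=\rho_-/\rho_+$ decreases in $z$.

Since $2z\rho_+<b$ for small $z$, there is a finite $z_0>0$ with $F\le0$ on $(0,z_0)$ and $F\ge0$ on $(z_0,\infty)$. The ratio $f/\varphi$ is positive and non-decreasing, because $(p-2)/b\ge\kappa$. Therefore

$$J(f)\ge(f/\varphi)\big(S(\mu+z_0)\big)\,J(\varphi)\ge0 .$$

If $\theta\ne0$ and $\omega$ is near $\theta/\|\theta\|$, then $\mu>0$, $\rho_0$ exists and $I_+$ is non-empty. The inequality is then strict, which proves part a.

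In part b, sufficiency is part a with $\kappa=k(0+)$. For necessity, Lemma 1.1b shows that $(p-2)/a$ is at least the mean of $k$ under the density proportional to $t^{p/2}e^{-t/w}f(t)$, for every $w>0$. This density concentrates at $0$ as $w\to0$, so $(p-2)/a\ge k(0+)$. □

**Example 3:** (Multivariate $t$ and Huber densities, all concave losses) For the density of Example 1, the exact range in Theorem 3.2b is $0<a\le2n(p-2)/(n+p)$. Next, for $h>0$, let $f(t)$ be proportional to the function equal to $e^{-t/2}$ for $t\le h^2$ and to $e^{h^2/2-h\sqrt t}$ for $t>h^2$. This generator is not analytic, so the distribution is not a scale mixture of normals. Here $k(t)=\min(1,h/\sqrt t)/2$, and the exact range is $0<a\le2(p-2)$. In both models the positive-part estimator also dominates $X$ throughout the stated range.

## 4. Concluding Remarks

For every non-affine loss in the setting of Theorem 2.1 of KMS, we have replaced the bound $a_0$ by the strictly larger $a_1$. For James-Stein estimators the same bound holds under Assumptions 1–3 alone. Theorems 2.2 and 3.2b give ranges that cannot be enlarged.

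We have not determined the exact range for an arbitrary fixed pair $(f,l)$. For general Baranchik estimators, the bound $a_1$ is proved only for normal mixtures and completely monotone $l'$. The non-radial estimators allowed in Theorem 3.2 of KMS are not treated here.

## References

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642-645.

Brandwein, A. C. and Strawderman, W. E. (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. *Ann. Statist.* **8** 279-284.

Hobbad, L., Marchand, É. and Ouassou, I. (2021). On shrinkage estimation of a spherically symmetric distribution for balanced loss functions. arXiv:2102.13083.

Hwang, J. T. (1985). Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. *Ann. Statist.* **13** 295-314.

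Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* **10** 868-881.

Hwang, J. T. and Chen, J. (1986). Improved confidence sets for the coefficients of a linear model with spherically symmetric errors. *Ann. Statist.* **14** 444-460.

Kubokawa, T., Marchand, É. and Strawderman, W. E. (2014). On predictive density estimation for location families under integrated $L_2$ and $L_1$ losses. arXiv:1408.5297.

Kubokawa, T., Marchand, É. and Strawderman, W. E. (2015). On improved shrinkage estimators for concave loss. *Statist. Probab. Lett.* **96** 241-246.

Marchand, É. and Strawderman, W. E. (2019). On shrinkage estimation for balanced loss functions. arXiv:1904.03171.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. 3rd Berkeley Sympos. Math. Statist. and Prob., Vol. I* 197-206.

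Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135-1151.

Strawderman, W. E. (1974). Minimax estimation of location parameters for certain spherically symmetric distributions. *J. Multivariate Anal.* **4** 255-264.
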